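# Tight Tradeoffs between Leaves and Support Vectors in Tree-Decomposed SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with a local SVM on each leaf can be cheaper to evaluate than a global SVM, because a test sample meets only the support vectors of one leaf. We determine the worst-case size of this saving for binary problems and the Gaussian kernel, over all distributions and dimensions. Suppose that the classes are separable with margin $1/\sqrt K$, so that $K$ kernel evaluations suffice without a tree. First, there are problems on which every tree with polynomially many leaves needs $K/\mathrm{polylog}\,K$ evaluations on average to beat random guessing by a constant. Second, with $\exp(K^\alpha)$ leaves, where $1/(p+1)<\alpha<1/p$ for a fixed integer $p\ge2$, the optimal number of evaluations at any fixed error rate in $(0,1/2)$ is $K^{1-1/p}$, up to logarithmic factors. Thus the optimal exponent is a step function of $\alpha$. For $\alpha>1/2$, two evaluations suffice. The lower bounds allow arbitrary centers, widths and coefficients, as well as kernel tests at internal nodes. The matching construction uses an axis-parallel tree built from a global classifier, and its kernel centers need not be training samples.

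**Keywords:** binary tree, Gaussian kernel, lower bound, margin, reduced set, support vector machine, tree decomposition

## 1. Introduction

A kernel support vector machine (SVM) classifies a test sample by comparing it with every support vector (SV). When there are many SVs, this step can dominate the cost of using the classifier. Two approaches to reducing the cost are relevant here, and we refer to them as *sparsification* and *decomposition*.

We begin with sparsification, which seeks a single short kernel expansion. If a function of squared norm $K$ separates the classes with unit margin, the perceptron argument (Novikoff, 1962) gives an expansion with at most $K$ terms. Cotter et al. (2013) show how to learn classifiers whose number of SVs is optimal up to a constant factor. Reduced-set methods (Burges, 1996; Xu et al., 2015) also allow the kernel centers to move away from the training samples.

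Decomposition stores many expansions and uses only a few for each test sample. The decision-tree SVM (DTSVM) of Chang et al. (2010) grows an axis-parallel tree and trains an SVM on each leaf. Related methods place linear or kernel classifiers at internal nodes (Bennett et al., 2000; Sahbi and Geman, 2006). Chang et al. measure the testing cost by the *number of encountered support vectors* (NESV). They report reductions by factors of hundreds or more on some data sets, and almost none on others. They bound the generalization error, but leave open how the number of leaves affects the local problems, and whether oblique or Voronoi trees would be worth their cost.

Existing theory does not settle these questions. The usual example showing that order $K$ SVs are necessary consists of $K$ samples with orthogonal feature vectors, and a tree with $K$ leaves classifies them without any SV. The lower bounds of Cesa-Bianchi et al. (2015) concern access to the kernel matrix during training. Meister and Steinwart (2016) prove learning rates for localized SVMs. Baykal et al. (2022) show that routing to local models speeds up the approximation of Lipschitz functions, with tables exponential in the intrinsic dimension. We know of no earlier margin-based lower bound on NESV that holds for all trees of a given size, and of no matching construction.

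In this paper, we give both for the Gaussian kernel. The resulting tradeoff, for a fixed error rate in $(0,1/2)$, is shown in Table 1.

| Number of leaves | Worst-case optimal NESV |
|---|---|
| at most $\exp(\log^t K)$, with $t$ fixed | $K$ |
| $\exp(K^\alpha)$, with $\frac1{p+1}<\alpha<\frac1p$ and $p\ge2$ fixed | $K^{1-1/p}$ |
| $\exp(K^\alpha)$, with $\alpha>\frac12$ | at most $2$ |

Table 1: The tradeoff when kernel centers are unrestricted. The first two rows are tight up to powers of $\log K$.

The table has three consequences. First, a tree of polynomial size cannot guarantee more than a polylogarithmic saving, however it is trained. Second, additional leaves help in jumps. For example, $\exp(K^{0.49})$ leaves give the same exponent as $\exp(K^{0.34})$ leaves. Third, oblique and Voronoi splits, charged as two kernel evaluations each, do not improve the exponents attained by axis-parallel splits.

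The remainder of the paper has three sections. Section 2 defines the classifiers and their cost. Section 3 proves the lower and upper bounds, with the longer proofs placed in the appendices. Section 4 concludes.

## 2. Tree-Decomposed Classifiers

Let $k(x,z)=\exp(-\|x-z\|^2/2)$ on $\mathbf R^d$, and let $\mathbf H$ be its reproducing kernel Hilbert space. Other kernel widths are obtained by rescaling the data. Logarithms are natural unless a base is shown.

**Definition 1** *A distribution $\mathcal D$ on $\mathbf R^d\times\{-1,1\}$ is $K$-separable if some $f\in\mathbf H$ with $\|f\|^2\le K$ satisfies $yf(x)\ge1$ almost surely.*

Thus $K$ is the quantity $\rho^2\beta^2/\gamma^2$ in the hard margin bound of Chang et al. (2010), for a tree with one leaf. Next, we define a broad class of classifiers for the lower bounds and a narrow class for the upper bounds.

**Definition 2** *An expansion of size $s\ge1$ is a function*
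$$g(x)=b+\sum_{j=1}^s a_j\exp(-\gamma_j\|x-z_j\|^2),$$
*with arbitrary $a_j,b\in\mathbf R$, $\gamma_j>0$ and $z_j\in\mathbf R^d$. A kernel tree is a finite binary tree whose leaves are labeled $\pm1$. Each internal node either compares one coordinate with a threshold, or tests whether $g(x)\ge0$ for an expansion $g$. The cost of $x$ is the total size of the expansions on its path, and the NESV is the expected cost under $\mathcal D$.*

*A DTSVM-type classifier is an axis-parallel tree in which each leaf predicts either a constant label or the sign of an expansion with all $\gamma_j=1/2$.*

A DTSVM-type classifier with $L$ leaves is a kernel tree with at most $2L$ leaves. An oblique or two-center Voronoi split is the test $k(x,z)-k(x,z')\ge0$, which has size two. Coordinate tests are free.

**Definition 3** *For $0<\varepsilon<1/2$, let $W_\varepsilon(K,L)$ be the supremum, over all $d$ and all $K$-separable distributions, of the infimum NESV of DTSVM-type classifiers with at most $L$ leaves and error at most $\varepsilon$.*

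The perceptron, run on the set $\{(x,y):yf(x)\ge1\}$, stops after at most $K$ updates. Hence $W_\varepsilon(K,L)\le K$ for every $L\ge1$.

## 3. Bounds on the Number of Encountered Support Vectors

### 3.1 Lower Bounds

The hard problem is the sign of a random polynomial of degree $p$ on a $d$-dimensional cube. Informally, the polynomial has $\binom dp$ degrees of freedom, most of which remain on any cell that is not too small, while one Gaussian supplies only $O(d)$ parameters.

Let $Q=\{-1,1\}^d$, with uniform measure $\mu$. We write $\mathrm E_A$ for the average over a nonempty set $A\subseteq Q$. For $2\le p<d/2$, put
$$N=\binom dp,\qquad \chi_S(x)=\prod_{i\in S}x_i,\qquad \phi(x)=N^{-1/2}\big(\chi_S(x)\big)_{|S|=p}.$$
Then $\|\phi(x)\|=1$ and $\mathrm E_Q\,\phi\phi^\top=I/N$. The first lemma shows that these polynomials have small norm in $\mathbf H$.

**Lemma 4** *There is $\omega>0$, depending on $d$ and $p$, such that for every $G\in\mathbf R^N$ some $f\in\mathbf H$ satisfies $f(\omega x)=\langle G,\phi(x)\rangle$ on $Q$ and $\|f\|^2\le\sqrt{8p}\,\|G\|^2$.*

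**Proof** Let $\theta=p/d$, and choose $\omega$ with $e^{-2\omega^2}=1-2\theta$. For $x,z\in Q$,
$$k(\omega x,\omega z)=\prod_i(1-\theta+\theta x_iz_i)=\sum_S\theta^{|S|}(1-\theta)^{d-|S|}\chi_S(x)\chi_S(z).$$
This gives a feature map for $k$ on $\omega Q$. In it, $\langle G,\phi\rangle$ has a weight vector of squared norm $\|G\|^2/(N\theta^p(1-\theta)^{d-p})$. The denominator is at least $(8p(1-\theta))^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). ■

In this subsection, the prediction and the cost of a tree at $x\in Q$ mean those at $\omega x$.

Fix $\eta\in(0,1)$. For nonempty $A\subseteq Q$, let $M_A=\mathrm E_A\,\phi\phi^\top$, which has trace one. Let $P_A$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue at most $1/(\eta N)$. The next lemma says that these small eigenvalues carry most of the trace. Sherstov (2012) uses concentration of projections in a similar way for the gap Hamming problem.

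**Lemma 5** *If $\mu(A)\ge\eta^{-1}\exp(-\eta d/(4p^2))$, then $\mathrm{tr}(P_AM_A)\ge1-5\eta$.*

**Proof** Let $Z(x)=\|(I-P_A)\phi(x)\|\le1$. The rank of $I-P_A$ is at most $\eta N$, so $\mathrm E_QZ^2\le\eta$.

Fix $x$, and choose $v$ in the range of $I-P_A$ with $\|v\|\le1$ and $Z(x)=\langle v,\phi(x)\rangle$. Let $x^i$ be $x$ with coordinate $i$ flipped. By the Cauchy–Schwarz inequality,
$$\sum_i\big(Z(x)-Z(x^i)\big)_+^2\le4\sum_i\Big(\sum_{S\ni i}v_S\phi_S(x)\Big)^2\le\frac{4p}{d}\sum_i\sum_{S\ni i}v_S^2\le\frac{4p^2}d .$$
Any function on $Q$ for which the left side is everywhere at most $V$ satisfies $\mu(Z>\mathrm E_QZ+t)\le e^{-t^2/V}$ (Boucheron et al., 2013, Theorem 5.3). Hence $\mu(Z>2\sqrt\eta)\le\eta\mu(A)$, and
$$1-\mathrm{tr}(P_AM_A)=\mathrm E_AZ^2\le4\eta+\eta. \qquad ■$$

The tree may depend on the polynomial, so we need a union bound over cells. The following lemma reduces the cells to a sufficiently small fixed family. Its proof is in Appendix A.

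**Lemma 6** *For each integer $m\ge1$, there is a family $\mathcal A$ of subsets of $Q$ with*
$$\log|\mathcal A|\le C_\eta\,md\log d\,\log(md)$$
*and the following property. For every kernel tree $h$ with at most $L$ leaves, there are at most $L$ disjoint sets $A_j\in\mathcal A$ and labels $y_j$ such that, outside a set of measure at most $\eta$, every $x\in Q$ of cost at most $m$ lies in some $A_j$ with $y_j=h(x)$.*

We can now prove the lower bound.

**Theorem 7** *For each $\delta\in(0,1/2)$ there are $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, and let $p$ be an integer with $2\le p\le\log K/(2\log\log K)$. Then there is a $K$-separable distribution, in dimension at most $pK^{1/p}$, on which every kernel tree with at most $\exp(c_0K^{1/p}/p)$ leaves and error at most $1/2-\delta$ has*
$$\mathrm{NESV}\ge\frac{K^{1-1/p}}{\log^3K}.$$

**Proof** Put $\kappa=\delta/4$ and $\eta=\kappa^4$. All constants depend only on $\delta$, and $K$ is large.

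*Parameters.* Let $d$ be the largest integer with $\binom dp\le K'$, where $K'=\eta^2K/(2\sqrt{8p})$. We have $(d/p)^p\le K'<(e(d+1)/p)^p$ and $K^{1/p}\ge\log^2K$. Hence
$$c_1pK^{1/p}\le d\le pK^{1/p},\qquad d>2p,\qquad K'/2\le N\le K'.$$
Let $c_0=c_1\eta/8$ and $L=\exp(c_0K^{1/p}/p)$. Call $A$ *large* if $\mu(A)\ge\eta/L$. Since $L\le\exp(\eta d/(8p^2))$ and $d/p^2\ge c_1\log K$, Lemma 5 applies to every large set.

Take $m=\lfloor c_2N/(d\log d\log N)\rfloor$, with $c_2$ so small that Lemma 6 gives $\log|\mathcal A|\le\eta^3N/8$. Since $p\le K^{1/p}$, we have $d\log d\le2K^{1/p}\log K$. Therefore
$$\eta m\ge\frac{c_3K^{1-1/p}}{\sqrt p\,\log^2K}\ge\frac{K^{1-1/p}}{\log^3K}.\tag{1}$$

*The distribution.* Let $G$ be a standard Gaussian vector in $\mathbf R^N$, and define
$$F=\langle G,\phi\rangle,\qquad F_A=\langle G,P_A\phi\rangle,\qquad\psi(t)=\max(-1,\min(1,t/\kappa)).$$
We claim that some $G$ has the following four properties.

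1. $\mathrm E_QF^2=\|G\|^2/N\le1+\eta$.
2. $\mu(|F|<\eta)\le2\eta$.
3. $\mathrm E_Q|\mathrm{sign}\,F-\psi(F)|\le2\kappa$.
4. For every large $A\in\mathcal A$, $\ \mathrm E_AF_A^2\ge1-6\eta$ and $|\mathrm E_A\psi(F_A)|\le\kappa$.

The first property fails with probability $o(1)$. Each $F(x)$ is standard normal, with density below $0.4$. By Markov's inequality, the second and third properties fail with probabilities at most $0.4$ and $0.2$.

For the fourth, fix a large $A$. We can write $\mathrm E_AF_A^2=\sum_i\lambda_i\xi_i^2$ with independent standard normal $\xi_i$, where $\lambda_i\ge0$, $\sum\lambda_i\ge1-5\eta$ and $\sum\lambda_i^2\le1/(\eta N)$. Such a sum falls $t$ below its mean with probability at most $\exp(-t^2/(4\sum\lambda_i^2))$ (Laurent and Massart, 2000, Lemma 1). So the first inequality fails with probability at most $e^{-\eta^3N/4}$.

The quantity $\mathrm E_A\psi(F_A)$ is odd in $G$, so it has mean zero. Its Lipschitz constant in $G$ is at most $\kappa^{-1}(\eta N)^{-1/2}$. By Gaussian concentration, the second inequality fails with probability at most $2e^{-\eta^2N/2}$. A union bound over $\mathcal A$ proves the claim.

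Fix such a $G$. Let $\mathcal D$ be the distribution of $(\omega x,\mathrm{sign}\,F(x))$, where $x$ is uniform on $\{|F|\ge\eta\}$. Lemma 4, applied to $G/\eta$, shows that $\mathcal D$ is $K$-separable, because $\sqrt{8p}\cdot2N/\eta^2\le K$.

*The error of a cheap tree.* Suppose that $h$ has at most $L$ leaves and NESV at most $\eta m$. By Markov's inequality and property 2, the points of cost greater than $m$ have $\mu$-measure at most $3\eta$. Apply Lemma 6, and discard the sets that are not large, whose total measure is at most $\eta$. Let $\bar h$ equal $y_j$ on each remaining $A_j$, and zero elsewhere. Then $\mu(\bar h\ne h)\le5\eta$, and in particular $\sum_j\mu(A_j)\ge1-5\eta$.

Since $P_AM_A(I-P_A)=0$, we have $\mathrm E_AF^2=\mathrm E_AF_A^2+\mathrm E_A(F-F_A)^2$ for every $A$. The sets $A_j$ are disjoint, so properties 1 and 4 give
$$\sum_j\mu(A_j)\,\mathrm E_{A_j}(F-F_{A_j})^2\le1+\eta-(1-5\eta)(1-6\eta)\le12\eta.\tag{2}$$

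In $\mathrm E_Q[h\,\mathrm{sign}\,F]$, replace $h$ by $\bar h$, then $\mathrm{sign}\,F$ by $\psi(F)$, and then $\psi(F)$ by $\psi(F_{A_j})$ on $A_j$. By properties 3 and 4 and by (2),
$$\mathrm E_Q[h\,\mathrm{sign}\,F]\le10\eta+2\kappa+\frac{\sqrt{12\eta}}\kappa+\kappa\le10\eta+6.5\kappa .$$
If $h$ had error at most $1/2-\delta$, the left side would be at least $2\delta(1-2\eta)-2\eta\ge8\kappa-4\eta$. This would give $1.5\kappa\le14\kappa^4$, which is false for $0<\kappa\le1/8$. The theorem now follows from (1). ■

Because the theorem is uniform in $p$, it also covers trees of moderate size.

**Corollary 8** *Fix $t\ge1$ and $\delta\in(0,1/2)$. For all large $K$, there is a $K$-separable distribution on which every kernel tree with at most $\exp(\log^tK)$ leaves and error at most $1/2-\delta$ has NESV at least $K/(2\log^{t+4}K)$.*

**Proof** Take $p=\lfloor\log K/((t+1)\log\log K)\rfloor$. For large $K$, we have $\log^{t+1}K\le K^{1/p}\le2\log^{t+1}K$ and $c_0K^{1/p}/p\ge\log^tK$. ■

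### 3.2 Upper Bounds

Fix an integer $p\ge1$ and $\varepsilon\in(0,1)$. In this subsection, constants depend only on $p$ and $\varepsilon$, and $K$ is large in terms of them. We are given $f\in\mathbf H$ with $\|f\|^2\le K$, and we put $\Omega=\{x:|f(x)|\ge1\}$.

The construction has three stages. The top of the tree locates $x$ in a ball of polylogarithmic radius. The rest of the tree records coarse estimates of $x$. The leaf then corrects these estimates with a polynomial of degree $p$.

The first stage uses random cuts around coordinatewise medians, an idea from the explainable clustering algorithm of Makarychev and Shan (2022). We prove the version we need in Appendix B.

**Lemma 9** *There is $R>0$ with $\log K\le R^2=O(\log^3K)$, and a random axis-parallel tree with $\exp(O(\log^2K))$ leaves and depth $O(d\log K)$, whose leaves carry anchors $c\in\mathbf R^d$, such that the following holds. Each $x\in\Omega$ reaches a leaf with $\|x-c\|\le R$ with probability at least $1-\varepsilon/4$.*

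Below such a leaf, we work with $u=x-c$. The second stage is a form of threshold sampling (cf. Duffield et al., 2007), in which the sampled values are determined by the outcomes of comparisons.

**Lemma 10** *Let $n\ge1$ be an integer, $\beta\in[0,\infty)^d$ and $b=\lceil16n/\varepsilon\rceil$. There is a random axis-parallel tree, with some leaves marked regular, together with random functions $Y_1,\dots,Y_n:\mathbf R^d\to\mathbf R^d$, such that the following hold.*

1. *The tree has at most $(1+16n\|\beta\|^2/\varepsilon)^{b+1}$ leaves and depth at most $2d+b+1$. Every $Y_j$ is constant on each regular leaf.*
2. *Each $u$ with $\|u\|\le R$ reaches a regular leaf with probability at least $1-\varepsilon/4$.*
3. *For such $u$, the vectors $Y_j(u)$ are independent, with covariance $\preceq2R^2I$ and a common mean $\tilde u$. Each $\tilde u_i$ lies between $0$ and $u_i$, and equals $u_i$ if $|u_i|\le\beta_i$.*

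**Proof** For $i\le d$ and $j\le n$, draw independent thresholds $t_{ij}$ with density $2t/R^2$ on $(0,R]$. Call $t_{ij}$ active if $t_{ij}\le\beta_i$. Set
$$Y_j(u)_i=\begin{cases}\mathrm{sign}(u_i)\,R^2/t_{ij}&\text{if }t_{ij}\text{ is active and }t_{ij}\le|u_i|<2t_{ij},\\0&\text{otherwise.}\end{cases}$$
The mean of this coordinate is $2\,\mathrm{sign}(u_i)$ times the length of the possibly empty interval $(|u_i|/2,\min(|u_i|,\beta_i)]$. Its second moment is at most $2R^2\log2$. The coordinates are independent, so item 3 follows.

The expected number of active thresholds is at most $n\|\beta\|^2$. If there are more than $8n\|\beta\|^2/\varepsilon$, the tree is a single irregular leaf. This has probability at most $\varepsilon/8$.

Otherwise, the tree processes the coordinates in order. For coordinate $i$, list the numbers $t_{ij}$ and $2t_{ij}$, over active thresholds, in increasing order. The tree asks whether $u_i\ge t$ for successive $t$ in the list, until an answer is negative or the list ends. It then does the same for $-u_i$. It stops at an irregular leaf upon the $(b+1)$st positive answer overall. If it finishes all coordinates, the leaf is regular, and all $Y_j(u)$ are determined.

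There are at most two negative answers per coordinate. A leaf is identified by the sequence of coordinates and signs of its positive answers. This gives item 1. The expected number of positive answers is at most $2n\|u\|^2/R^2\le2n$, so Markov's inequality gives item 2. ■

The third stage produces the exponent $1-1/p$. We write each argument of the Taylor series of $f$ as its coarse estimate plus a sequence of increasingly accurate corrections. We then keep only the large products of corrections, as in sparse grids (Smolyak, 1963) and multi-index Monte Carlo (Haji-Ali et al., 2016). The tree makes all products of more than $p$ corrections negligible. In each remaining product, the most expensive correction can be absorbed into a single affine function. The proof is in Appendix C.

**Lemma 11** *For every anchor $c$, there is a random axis-parallel tree with $\exp(O(K^{1/(p+1)}\log^{13}K))$ leaves and depth $2d+O(K^{1/(p+1)}\log^{12}K)$ that has the following properties. Each leaf carries a polynomial $P$ that is a sum of $O(K^{1-1/p}\log^{15p}K)$ products of at most $p$ affine functions. For each $u$ with $\|u\|\le R$, with probability at least $1-\varepsilon/2$, the polynomial at the leaf of $u$ satisfies*
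$$\big|f(c+u)-e^{-\|u\|^2/2}P(u)\big|\le1/2 .$$

The size and depth bounds in Lemmas 9–11 hold for every outcome. Combining the lemmas, we obtain the following theorem, which also covers non-separable data.

**Theorem 12** *Fix an integer $p\ge1$ and $\varepsilon\in(0,1)$, and let $K$ be large. For every $d$, every $f\in\mathbf H$ with $\|f\|^2\le K$, and every distribution $\mathcal D$, there is a DTSVM-type classifier with error at most $\Pr[yf(x)<1]+\varepsilon$ that has*

1. *$\exp(O(K^{1/(p+1)}\log^{13}K))$ leaves,*
2. *depth $O(d\log K+K^{1/(p+1)}\log^{12}K)$, and*
3. *expansions of size $O(K^{1-1/p}\log^{15p}K)$, or of size at most two if $p=1$.*

**Proof** Attach an independent tree from Lemma 11 to each leaf of the tree in Lemma 9. In each polynomial $P$, replace every affine factor $a+\langle v,u\rangle$ by
$$a+\big(e^{\tau\langle v,u\rangle}-1\big)/\tau .$$
For sufficiently small $\tau>0$, this changes $P$ by at most $1/4$ on the ball $\|u\|\le R$. Each product becomes a linear combination of at most $2^p$ functions $e^{\langle z,u\rangle}$, and
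$$e^{-\|u\|^2/2}e^{\langle z,u\rangle}=e^{\|z\|^2/2}\,k(x,c+z).$$
Multiplying by $e^{-\|u\|^2/2}$ therefore gives an expansion of the required size. If $p=1$, then $P$ is itself affine, and two terms suffice.

For each $x\in\Omega$, with probability at least $1-\varepsilon$, the expansion at its leaf is within $3/4$ of $f(x)$ and so has the same sign. Averaging over $\mathcal D$, some outcome of the construction has the stated error. ■

### 3.3 The Tradeoff and Further Discussion

Theorem 7 applies until $\log L$ is nearly $K^{1/p}$, while Theorem 12 applies once $\log L$ is slightly above $K^{1/(p+1)}$. The two ranges overlap, which gives the main result.

**Theorem 13** *Fix $\varepsilon\in(0,1/2)$, an integer $p\ge2$, and $\alpha$ with $1/(p+1)<\alpha<1/p$. There is a constant $C$ such that, for all large $K$,*
$$\frac{K^{1-1/p}}{\log^3K}\le W_\varepsilon\big(K,e^{K^\alpha}\big)\le CK^{1-1/p}\log^{15p}K .$$
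*For fixed $\alpha>1/2$ and large $K$, we have $W_\varepsilon(K,e^{K^\alpha})\le2$. The same bounds hold if Definition 3 allows all kernel trees.*

**Proof** Apply Theorem 7 with $\delta=1/2-\varepsilon$, and Theorem 12. The strict inequalities on $\alpha$ absorb the logarithmic factors in $\log L$ and the factor two between the two ways of counting leaves. For $\alpha>1/2$, use Theorem 12 with $p=1$. ■

The upper bound does not hide its cost in the free coordinate tests. A kernel evaluation on a dense input takes order $d$ operations. For $p\ge2$, the depth in Theorem 12 is therefore of lower order than the cost of $K^{1-1/p}$ evaluations.

The lower bound also restricts the ceiling size $\sigma$ of the original DTSVM method. A tree grown on $n$ samples has at most $n$ leaves. If each local SVM is trained on at most $\sigma$ samples, its NESV is at most $\sigma$. Consider the distribution of Corollary 8 with $t=2$, and let $n$ be polynomial in $K$. If $\sigma<K/(2\log^6K)$, the error exceeds $1/2-\delta$ for every training set, every choice of splits and every choice of SVM parameters.

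On the same distribution, the global hard margin SVM without offset has expected error at most $K/(n+1)$, by the leave-one-out bound (Vapnik, 1998). For $n=\lceil K/\varepsilon\rceil$, comparable accuracy thus requires $\sigma\ge n/\mathrm{polylog}\,n$. In this case, the training cost estimate $n\sigma$ of Chang et al. is within logarithmic factors of the estimate $n^2$ for the global SVM.

## 4. Conclusion

We have determined, up to logarithmic factors, the worst-case number of Gaussian kernel evaluations needed by a tree-decomposed classifier in the ranges of Table 1. Trees of polynomial size can guarantee only a polylogarithmic saving. Larger trees lower the exponent in steps, and axis-parallel splits attain every step. The large savings observed with DTSVM must therefore come from properties of the data beyond the margin.

The lower bounds apply to DTSVM as it is trained in practice. The upper bounds concern what its architecture can represent: they use free centers and possibly large coefficients, and the tree is not grown by the entropy criterion. We have not determined the tradeoff for exponentially large trees when centers must be training samples, or its form at the transition points $\alpha=1/p$.

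## Appendix A. Proof of Lemma 6

On $Q$, each term $a\exp(-\gamma\|\omega x-z\|^2)$ is a product of functions of single coordinates, so it has the form $\prod_i(u_i+v_ix_i)$. For each $x\in Q$, an expansion of size $s$ is therefore a polynomial of degree at most $d$ in $2sd+1$ real parameters. This change of parameters on discrete inputs follows Bartlett and Williamson (1996).

We use two known results.

- The signs of functions that are polynomials of degree at most $d$ in $r$ parameters form a class of VC dimension at most $2r\log_2(12d)$ (Anthony and Bartlett, 1999, Theorem 8.3).
- Under any probability measure, a class of sets of VC dimension $V$ has an $\epsilon$-cover, with respect to the measure of the symmetric difference, of size at most $e(V+1)(2e/\epsilon)^V$ (Haussler, 1995).

For every nonempty $A\subseteq Q$ and $1\le s\le m$, we can thus fix a family $\mathcal N(A,s)$ of subsets of $Q$ with
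$$\log|\mathcal N(A,s)|\le C'_\eta\,sd\log d\,\log(2m),$$
such that each test of size $s$ agrees with some member on all but a fraction $\eta/m$ of $A$.

Let $\mathcal A$ consist of the nonempty sets obtainable from $Q$ by the following steps. A step of size zero fixes one coordinate. A step of size $s\ge1$ intersects the current set $A$ with a member of $\mathcal N(A,s)$ or with its complement. We allow at most $d$ steps of size zero, and total size at most $m$. There are at most $(m+2)^{d+m}$ sequences of sizes, so
$$|\mathcal A|\le(m+2)^{d+m}(2d)^d\,2^m\exp\big(C'_\eta\,md\log d\,\log(2m)\big).$$
This is the required bound.

Now consider a kernel tree. Remove each coordinate test whose outcome is constant on $Q$, or is determined on $Q$ by an earlier test of the same coordinate. This preserves predictions and costs on $Q$, and leaves at most $d$ coordinate tests on each path.

Call a node *affordable* if the expansions on the path to it, including its own, have total size at most $m$. We modify the tree from the root downward. Let $A_v$ be the set of points reaching $v$ in the modified tree. At an affordable node with a test of size $s$ and with $A_v\ne\emptyset$, replace the test by its approximation in $\mathcal N(A_v,s)$. The two tests disagree on a set $E_v\subseteq A_v$ with $\mu(E_v)\le\eta\mu(A_v)/m$.

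Each point lies in at most $m$ of these sets $A_v$, so $\mu(\bigcup_vE_v)\le\eta$. A point outside this union with original cost at most $m$ follows the same path in both trees, by induction along the path. It therefore ends at an affordable leaf. The nonempty modified cells of affordable leaves are disjoint and belong to $\mathcal A$. These cells, with their labels, prove the lemma.

## Appendix B. Proof of Lemma 9

We may assume that $\Omega\ne\emptyset$. Let $r^2=2\log(2K)$. If $z_1,\dots,z_n\in\Omega$ are pairwise more than $r$ apart, then
$$n\le\Big\langle f,\sum_j\mathrm{sign}(f(z_j))\,k(z_j,\cdot)\Big\rangle\le\sqrt{K\Big(n+\frac{n^2}{2K}\Big)},$$
so $n\le2K$. A maximal such set $Z$ therefore has at most $2K$ points, and every point of $\Omega$ is within distance $r$ of it. Put
$$J=\lfloor\log_2(2K)\rfloor+1,\qquad\lambda=12J/\varepsilon,\qquad R=(\lambda+2)r .$$

The tree proceeds in rounds and maintains a set $Z'$ of candidates, initially $Z$. Each round has the following steps.

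1. Let $c$ be a coordinatewise median of $Z'$. Let $\beta_i=(\lambda+1)r\max_z|z_i-c_i|/\|z-c\|$, where $z$ ranges over $Z'\setminus\{c\}$ and an empty maximum is zero.
2. Draw fresh independent thresholds with $\Pr[t_i\ge t]=\exp(-t^2/(\lambda r^2))$. Call $i$ active if $t_i<\beta_i$. If more than $8K\lambda^2$ coordinates are active, stop with anchor $c$.
3. Find the first active $i$ with $|x_i-c_i|>t_i$, using two comparisons per coordinate. If there is none, stop with anchor $c$.
4. Keep the candidates with $(z_i-c_i)(x_i-c_i)>0$. If none remains, stop with anchor $c$. Otherwise, begin a new round.

Step 4 keeps at most half of the candidates, so there are at most $J$ rounds. The tree has at most $(16K\lambda^2+1)^J$ leaves and depth at most $2dJ$.

Fix $x\in\Omega$ and $z^*\in Z$ with $\|x-z^*\|\le r$. Condition on the start of a round in which $z^*$ is a candidate. We bound the probabilities of three events.

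First, there may be too many active coordinates. Their expected number is at most
$$\|\beta\|^2/(\lambda r^2)\le2K(\lambda+1)^2/\lambda\le8K\lambda,$$
so this event has probability at most $1/\lambda$.

Second, $z^*$ may be discarded. This requires $|x_i-z_i^*|>t_i$ for some $i$, which has probability at most $\|x-z^*\|^2/(\lambda r^2)\le1/\lambda$.

Third, step 3 may stop although $\|x-c\|>R$. In this case $\|z^*-c\|>(\lambda+1)r$, so
$$\min(|z_i^*-c_i|,\beta_i)\ge(\lambda+1)r\,\frac{|z_i^*-c_i|}{\|z^*-c\|}.$$
By the triangle inequality, the vector $v$ with $v_i=\min(|x_i-c_i|,\beta_i)$ has norm at least $\lambda r$. Stopping requires $t_i\ge v_i$ for all $i$, which has probability at most $e^{-\lambda}\le1/\lambda$.

If none of these events occurs in any round, the final anchor is within distance $R$ of $x$. The total failure probability is at most $3J/\lambda=\varepsilon/4$, as required.

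## Appendix C. Proof of Lemma 11

*The Taylor series.* The sequence $\big(e^{-\|u\|^2/2}u^{\otimes\nu}/\sqrt{\nu!}\big)_{\nu\ge0}$ is a feature map for $k$, and $k$ is translation invariant. Hence
$$f(c+u)=e^{-\|u\|^2/2}\sum_{\nu\ge0}\frac{T_\nu(u,\dots,u)}{\sqrt{\nu!}},\qquad\sum_\nu\|T_\nu\|^2\le K,$$
where $T_\nu$ is a $\nu$-linear form and $\|T_\nu\|$ is its Frobenius norm.

Let $q=\lceil6R^2\rceil$, and let $P^*(u)=\sum_{\nu\le q}T_\nu(u,\dots,u)/\sqrt{\nu!}$. For $\nu>q$ we have $R^{2\nu}/\nu!\le2^{-\nu}$. By the Cauchy–Schwarz inequality, for $\|u\|\le R$,
$$\big|f(c+u)-e^{-\|u\|^2/2}P^*(u)\big|\le\sqrt K\,2^{-q/2}\le1/4.\tag{3}$$

*Parameters.* Put
$$\zeta=\frac{\varepsilon}{64\sqrt K},\qquad m=100q^2\zeta^{-2/(p+1)},\qquad n_0=\lceil2R^2m\rceil .$$
Let $\Lambda$ be the least positive integer with $2^\Lambda>(q\Lambda+1)^{2p}\zeta^{-2}$, and put
$$B=(q\Lambda+1)^p,\qquad M=B^2\zeta^{-2}.$$
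Then $\Lambda=O(\log K)$, $B=O(\log^{4p}K)$ and $M=O(K\log^{8p}K)$.

Let $\iota_i$ be the sum of squares of those entries of $T_1,\dots,T_q$ whose index contains $i$. Set $\beta_i^2=K\iota_i$, so that $\|\beta\|^2\le qK^2$. We use the tree of Lemma 10 with
$$n=qn_0=O(K^{1/(p+1)}\log^{12}K).$$
It has the required size and depth.

*The polynomial.* Divide $Y_1,\dots,Y_n$ into $q$ groups of size $n_0$. For $1\le j\le q$, define the following estimates of $u$.

- $X_{j,0}$ is the average of the $j$th group, evaluated at $u$.
- For $1\le\ell<\Lambda$, $X_{j,\ell}$ is the average of $\langle\xi,u\rangle\xi$ over $2^\ell n_0$ fresh standard Gaussian vectors $\xi$.
- $X_{j,\Lambda}=u$.

The vector $\langle\xi,u\rangle\xi$ has mean $u$ and covariance $\|u\|^2I+uu^\top$. For fixed $u$ with $\|u\|\le R$, the $X_{j,\ell}$ are therefore independent, with covariance $\preceq I/(2^\ell m)$.

Let $\Delta_{j,0}=X_{j,0}$ and $w_0=1$. For $1\le\ell\le\Lambda$, let
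$$\Delta_{j,\ell}=X_{j,\ell}-X_{j,\ell-1},\qquad w_\ell=2^\ell m/3 .$$
Then $\sum_\ell\Delta_{j,\ell}=u$, and $\Delta_{j,\ell}$ has covariance $\preceq I/w_\ell$. Its mean is $\tilde u$ for $\ell=0$, is $u-\tilde u$ for $\ell=1$, and is zero otherwise.

For $\boldsymbol\ell\in\{0,\dots,\Lambda\}^\nu$, put $w(\boldsymbol\ell)=\prod_jw_{\ell_j}$. Call $\boldsymbol\ell$ *kept* if it has at most $p$ nonzero entries and $w(\boldsymbol\ell)\le M$. For each $\nu\le q$, at most $B$ indices have at most $p$ nonzero entries. Define
$$P(u)=\sum_{\nu\le q}\frac1{\sqrt{\nu!}}\sum_{\boldsymbol\ell\text{ kept}}T_\nu(\Delta_{1,\ell_1},\dots,\Delta_{\nu,\ell_\nu}).\tag{4}$$
On a regular leaf, the $X_{j,0}$ are constant, so (4) is a polynomial, which we assign to the leaf. Irregular leaves receive the zero polynomial.

*The number of products.* Since $w_\Lambda>M$, no kept index contains $\Lambda$. On a regular leaf, for $1\le\ell<\Lambda$, the vector $\Delta_{j,\ell}$ is an affine function of $u$. Its values lie in a fixed subspace of dimension at most $2^{\ell+1}n_0\le18R^2w_\ell$.

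Consider a kept term with $s$ nonzero entries, where $1\le s\le p$. Expand its nonconstant arguments in bases of these subspaces, except for one argument with the largest $w_\ell$. After this expansion, each value of $T_\nu$ is a single affine function of $u$, and it is multiplied by $s-1$ affine coefficients. The number of products is at most
$$(18R^2)^{s-1}w(\boldsymbol\ell)^{1-1/s}\le(18R^2)^{p-1}M^{1-1/p}.$$
Terms with $s=0$ are constants. The total number of products in (4) is therefore at most
$$(q+1)B(18R^2)^{p-1}M^{1-1/p}=O(K^{1-1/p}\log^{15p}K).$$

*The error.* Fix $u$ with $\|u\|\le R$, and put $a=\sqrt{\|u\|^2+1}$. We analyze the random variable (4) without conditioning on the leaf.

If $V_1,\dots,V_\nu$ are independent and $\mathrm E\,V_jV_j^\top\preceq v_jI$, then every $\nu$-linear form $T$ satisfies
$$\mathrm E\,T(V_1,\dots,V_\nu)^2=\Big\langle T,\Big(\bigotimes_j\mathrm E\,V_jV_j^\top\Big)T\Big\rangle\le\|T\|^2\prod_jv_j.\tag{5}$$

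Let $U=\{i:|u_i|>\beta_i\}$. Write $T_\nu=T'_\nu+T''_\nu$, where $T''_\nu$ consists of the entries whose index meets $U$. Then
$$\sum_{\nu\le q}\|T''_\nu\|^2\le\sum_{i\in U}\iota_i\le R^2/K .$$
The difference $P^*-P$ is linear in the forms, so we treat the two parts separately.

In $T'_\nu$, we may set the coordinates in $U$ of every argument to zero. The corrections with $\ell\ge1$ then have mean zero, and every argument has second moment matrix $\preceq a^2I/w_\ell$. By (5), the term with index $\boldsymbol\ell$ has expected absolute value at most $\|T'_\nu\|a^\nu w(\boldsymbol\ell)^{-1/2}$.

Now $\sum_{\ell\ge1}w_\ell^{-1/2}\le5/\sqrt m$ and $5q/\sqrt m=\frac12\zeta^{1/(p+1)}$. Separating the discarded indices according to whether they have at most $p$ nonzero entries, we obtain
$$\sum_{\boldsymbol\ell\text{ not kept}}w(\boldsymbol\ell)^{-1/2}\le\frac B{\sqrt M}+\sum_{s>p}\Big(\frac{5q}{\sqrt m}\Big)^s\le2\zeta .$$

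For $T''_\nu$, we use only that every $\Delta_{j,\ell}$ has second moment matrix $\preceq a^2I$. The exact term $T''_\nu(u,\dots,u)$ and the at most $B$ kept terms together contribute at most $(B+1)\|T''_\nu\|a^\nu$.

Summing over $\nu$ with weights $1/\sqrt{\nu!}$, and using the Cauchy–Schwarz inequality with $\sum_\nu a^{2\nu}/\nu!=e^{a^2}$, we get
$$e^{-\|u\|^2/2}\,\mathrm E|P^*(u)-P(u)|\le\sqrt e\Big(2\zeta\sqrt K+\frac{(B+1)R}{\sqrt K}\Big)\le\frac\varepsilon{16}$$
for large $K$. By Markov's inequality, $e^{-\|u\|^2/2}|P^*(u)-P(u)|$ exceeds $1/4$ with probability at most $\varepsilon/4$. The leaf is irregular with probability at most $\varepsilon/4$. Together with (3), this proves the lemma.
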